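\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\setint}{int}
\DeclareMathOperator{\setspan}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\calC}{\mathcal{C}}
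\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\eps}{\varepsilon}

\title{Universality of the faces of copositive cones over products of second-order cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We ask which convex cones occur as faces of copositive cones over products of second-order cones, and how many factors are needed.
We show that every pointed closed convex semialgebraic cone occurs as an exposed face, with factors of dimension three.
Then we show that no bounded number of factors suffices, even if their dimensions are arbitrary and an arbitrary nonnegative orthant is added.
More generally, a class of symmetric cones has this universality property if and only if the rank minus the number of irreducible factors is unbounded on the class.
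\end{abstract}

\section{Introduction}
Let $\bbK$ be a closed convex cone in a Euclidean space.
The \emph{copositive cone over $\bbK$} is
\begin{equation*}
\COP(\bbK)\coloneqq\{A \mid \text{$A$ is a quadratic form and $A(x)\ge 0$ for all $x\in\bbK$}\}.
\end{equation*}
Its dual, the \emph{completely positive cone} $\CP(\bbK)$, is generated by the tensors $x\otimes x$ with $x\in\bbK$~\cite{SZ2003}.
Many nonconvex quadratic problems can be rewritten as linear problems over these cones.
In such reformulations, $\bbK$ is typically a symmetric cone, such as a product of a nonnegative orthant $\bbR_+^n$, second-order cones $\bbL^n$, and positive semidefinite cones $\bbS_+^n$~\cite{BD2012}.

Dickinson~\cite{Dickinson2011} and Dickinson and Hildebrand~\cite{DH2016} investigated the faces of $\COP(\bbR_+^n)$.
Nishijima and Louren\c{c}o constructed faces of $\COP(\bbK)$ from those of a symmetric cone $\bbK$~\cite{NL2024}.
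In search of further classes of faces, they then treated a single second-order cone completely~\cite{NL2025}: apart from the whole cone, each face of $\COP(\bbL^n)$ is linearly isomorphic to $\bbS_+^d$ or $\bbS_+^d\times\bbR_+$ for some $d$.
More recently, Nishijima~\cite{Nishijima2026a} proved that if $\bbK$ has rank at least $5$, then $\COP(\bbK)$ has exposed rays modeled on the Horn matrix and, extending \cite{BKT2022}, is not a spectrahedral shadow.
He also determined when $\CP(\bbK)$ is facially exposed~\cite{Nishijima2026b}.

The short list in \cite{NL2025} suggests an inverse question that, to our knowledge, has not been considered.
\emph{Which convex cones occur as faces when several second-order cones are allowed, and how many second-order cones does it take to obtain all of them?}

In this paper, we answer both parts of this question.
A face of a copositive cone over a symmetric cone is necessarily pointed, closed, convex, and semialgebraic.
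We show that there is no other restriction: every cone with these four properties is linearly isomorphic to an exposed face of $\COP((\bbL^3)^k)$ for all large $k$ (Theorem~\ref{thm:face}).
On the other hand, for every $k$ we give an explicit such cone that is not a face, nor even a linear section, of
\begin{equation*}
\COP(\bbL^{n_1}\times\cdots\times\bbL^{n_k}\times\bbR_+^N)
\end{equation*}
for any $n_1,\dots,n_k,N$ (Theorem~\ref{thm:bounded}).
It is the cone of nonnegative polynomials of degree at most $12$ in $O(k^3)$ variables.

Both statements extend to general symmetric cones, where they match exactly.
The deciding parameter is the rank minus the number of irreducible factors, which we call the \emph{excess}.
The copositive cones over a class of symmetric cones have all pointed closed convex semialgebraic cones among their faces if and only if the excess is unbounded on the class (Theorem~\ref{thm:main}).
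The same criterion governs the tangent cones and the linear images of the completely positive cones.

We use the word universality in the spirit of Mn\"ev's theorem~\cite{Mnev1988}.
The faces are built from a vector-valued version of the Horn form~\cite{HN1963}.
The closest precedent for this step is the construction of exposed rays through Peirce decompositions in \cite{Nishijima2026a}.
The negative result starts from the idea of Scheiderer~\cite{Scheiderer2018} of translating a form that is not a sum of squares to a generic point.
His obstruction does not apply directly, because the copositive cones in question need not be spectrahedral shadows.
We combine it with an elimination of the second-order constraints and a count of negative eigenvalues.

The rest of the paper is arranged as follows.
Section~\ref{sec:pre} fixes the terminology.
In Section~\ref{sec:slice}, we realize semialgebraic cones as linear sections, and in Section~\ref{sec:face}, we turn these sections into exposed faces.
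Section~\ref{sec:bounded}, which is independent of these two sections, treats bounded excess.
Section~\ref{sec:general} contains the classification and its consequences.
The arguments that need Jordan algebras are collected in Appendix~\ref{apdx:EJA}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
All vector spaces are real, finite-dimensional, and Euclidean.
We write $\setspan S$, $\aff S$, $\setint S$, and $\ri S$ for the linear hull, affine hull, interior, and relative interior of a set $S$.
For a quadratic form $A$, the symmetric bilinear form with $A(x,x)=A(x)$ is denoted by $A(x,y)$, and its operator norm by $\|A\|$.
A \emph{quadratic map} is a map whose coordinates are quadratic forms.
We use the basic properties of semialgebraic sets~\cite{BCR1998,vdD1998} without comment.

A cone is \emph{proper} if it is pointed, closed, and convex and has nonempty interior.
Every pointed closed convex cone is proper in its span, and $\{0\}$ is an exposed face of every proper cone.
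We therefore state our results for nonzero proper cones.
The dual of a cone $\calC$ is denoted by $\calC^*$.

\subsection{Symmetric cones and their excess}
Every symmetric cone is a product of irreducible ones.
Up to linear isomorphism, these are $\bbR_+$ in rank $1$, the second-order cones
\begin{equation*}
\bbL^n\coloneqq\{x\in\bbR^n\mid x_1\ge\|x_{2:n}\|\}\quad(n\ge3)
\end{equation*}
in rank $2$, and cones of positive semidefinite Hermitian matrices in rank $r\ge3$.
The matrices have real, complex, quaternion, or (for $r=3$) octonion entries~\cite[Chapter~V]{FK1994}.
In particular, an irreducible cone of rank $r\ge3$ has dimension at most $3r^2\le7(r-1)^2$.

If the irreducible factors of $\bbK$ have ranks $r_1,\dots,r_s$, we define the \emph{excess} of $\bbK$ as
\begin{equation*}
\ex(\bbK)\coloneqq\sum_{i=1}^s(r_i-1).
\end{equation*}
Thus $\ex(\bbS_+^r)=r-1$, and $\ex(\bbL^{n_1}\times\cdots\times\bbL^{n_k}\times\bbR_+^N)=k$ if all $n_i\ge3$.

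\subsection{Slices and faces of copositive cones}
We call a proper cone $\calC\subseteq\bbR^d$ a \emph{slice} of $\COP(\bbK)$ if there is a linear map $w\mapsto A_w$ such that
\begin{equation}
\calC=\{w\in\bbR^d\mid A_w\in\COP(\bbK)\}.\label{eq:slice}
\end{equation}
A face $\bbF$ of $\COP(\bbK)$ equals $\COP(\bbK)\cap\setspan\bbF$, so a proper cone isomorphic to a face is a slice.
By taking adjoints, we see that $\calC$ is a slice of $\COP(\bbK)$ if and only if $\calC^*$ is the closure of a linear image of $\CP(\bbK)$.

\begin{lemma}\label{lem:zeros}
Let $\bbK$ be a proper cone.
\begin{enumerate}[(i)]
\item For any $Z\subseteq\bbK$, the forms in $\COP(\bbK)$ that vanish on $Z$ make up an exposed face.
\item If $A\in\COP(\bbK)$, $x\in\bbK$, and $A(x)=0$, then $A(x,\cdot)$ is nonnegative on $\bbK$.
If moreover $x\in\setint\bbK$, then $A(x,\cdot)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
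For (i), choose finitely many $x_j\in Z$ such that the $x_j\otimes x_j$ span the same space as all $x\otimes x$ with $x\in Z$.
Then $\sum_jx_j\otimes x_j$ exposes the set.
Statement (ii) is the first-order optimality condition at the minimizer $x$.
\end{proof}

\section{Slices of $\COP((\bbL^3)^k)$}\label{sec:slice}
Throughout this section, $\calC\subseteq\bbR^d$ is a proper semialgebraic cone.
We construct a quadratic map that sends $(\bbL^3)^k$ onto a subset of $\calC^*$ generating a dense subcone.
Fix $\lambda\in\setint\calC^*$ so large that
\begin{equation}
y+t\lambda\in\calC^*\quad\text{whenever }\|y\|\le t.\label{eq:lambda}
\end{equation}
We first construct a polynomial map and then lower its degree.

\begin{lemma}\label{lem:poly}
Let $h_1,\dots,h_s$ be polynomials such that $U\coloneqq\{u\in\bbR^d\mid h_i(u)>0\text{ for all }i\}$ is a bounded subset of $\calC^*$.
Then there are a polynomial map $\psi\colon\bbR^{d+s}\to\calC^*$ and a bounded set $\Omega$ such that $\psi(\Omega)$ contains a positive multiple of each point of $U$.
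\end{lemma}

\begin{proof}
Define
\begin{equation*}
\psi(u,y)\coloneqq(y_1\cdots y_s)^4u+(1+\|u\|^2+\|y\|^2)^{2s}\sum_{i=1}^s(h_i(u)-y_i^2)^2\,\lambda.
\end{equation*}
If $u\in U$, both terms lie in $\calC^*$.
Otherwise $h_i(u)\le0$ for some $i$, so $(h_i(u)-y_i^2)^2\ge y_i^4$, and \eqref{eq:lambda} gives $\psi(u,y)\in\calC^*$.
For $\Omega$, take the points with $u\in U$ and $y_i=\sqrt{h_i(u)}$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $\psi\colon\bbR^m\to\calC^*$ be a polynomial map and let $\Omega\subseteq\bbR^m$ be bounded.
Then there are $k$ and a quadratic map $\Phi$ such that $\psi(\Omega)\subseteq\Phi((\bbL^3)^k\times\bbR_+^2)\subseteq\calC^*$.
\end{lemma}

\begin{proof}
We identify the $j$th copy of $\bbL^3$ with the set of $(t_j,u_j,v_j)$ such that $t_j,v_j\ge0$ and $D_j\coloneqq t_jv_j-u_j^2\ge0$.
We use the familiar evaluation of polynomials by repeated squaring.
A \emph{program} consists of $k\ge m$ and affine functions $\alpha_j$ $(m<j\le k)$, where $\alpha_j$ depends only on the $u_i,v_i$ with $i<j$.
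Its \emph{residuals} $r_1,r_2,\dots$ are the affine functions $t_j-1$ $(j\le k)$ and $u_j-\alpha_j$ $(j>m)$.
Its \emph{ideal} is generated by the residuals and the $D_j$.
Each input $u=(u_1,\dots,u_m)$ extends uniquely and polynomially to a zero of the ideal, and this zero lies in $(\bbL^3)^k$.
Since $4ab=(a+b)^2-(a-b)^2$, any polynomial becomes congruent to an affine function modulo the ideal once the program is suitably extended.

We apply this twice.
First, choose a program for which
\begin{equation*}
\psi(u)=\ell+\sum_ir_ic_i+\sum_jD_jc_j',
\end{equation*}
where $\ell$ is an affine map and $c_i,c_j'$ are polynomial maps.
Second, extend the program so that each $c_i$ is congruent to an affine map $\ell_i$.
The map $\Phi_0\coloneqq\ell+\sum_ir_i\ell_i$ has degree at most $2$.
In terms of the extended program, the coordinates of $\Phi_0-\psi(u)$ lie in the ideal generated by the $D_j$ and the products of two residuals.
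Hence, on each bounded subset of $(\bbL^3)^k$, there is a constant $M$ with
\begin{equation}
\|\Phi_0-\psi(u)\|\le M\Bigl(\sum_ir_i^2+\sum_jD_j\Bigr).\label{eq:second_order}
\end{equation}

Let $\rho$ be an upper bound for $\sum_jv_j$ at the zeros of the ideal with input in $\Omega$.
Introduce $(t_0,s)\in\bbR_+^2$, use $t_0$ to homogenize $\Phi_0$ to degree $2$ and the $r_i$ to degree $1$, and set
\begin{equation*}
h\coloneqq\sum_ir_i^2+\sum_jD_j+\Bigl(s+\sum_jv_j-\rho t_0\Bigr)^2.
\end{equation*}
On $(\bbL^3)^k\times\bbR_+^2$, we have $h\ge0$, and $h=t_0=0$ holds only at the origin.
So there is $\theta>0$ such that $h$ is bounded away from zero on the unit vectors of this cone with $t_0\le\theta$.
For large $M$, these vectors satisfy $\|\Phi_0\|\le Mh$, while the unit vectors with $t_0\ge\theta$ satisfy $\|\Phi_0-t_0^2\psi(u/t_0)\|\le Mh$ by \eqref{eq:second_order}.
By \eqref{eq:lambda}, the map $\Phi\coloneqq\Phi_0+Mh\lambda$ sends the cone into $\calC^*$.
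Finally, each $u\in\Omega$ extends to a point of the cone with $t_0=1$ and $h=0$, at which $\Phi=\psi(u)$.
\end{proof}

\begin{proposition}\label{prop:slice}
Every proper semialgebraic cone is a slice of $\COP((\bbL^3)^k)$ for some $k$.
\end{proposition}

\begin{proof}
The intersection of $\calC^*$ with the closed unit ball is a finite union of sets defined by polynomial equations and strict inequalities.
It is also the closure of its interior.
Discarding the sets that involve a nontrivial equation thus leaves finitely many sets $U$ as in Lemma~\ref{lem:poly} whose union is dense in it.
Apply Lemmas~\ref{lem:poly} and~\ref{lem:quad} to each of them and add the resulting maps, using separate variables.
Since $\bbR_+$ is a linear image of $\bbL^3$, we obtain a quadratic map $\Phi$ such that $\Phi((\bbL^3)^k)$ generates a dense subcone of $\calC^*$.
Then $A_w\coloneqq w^\top\Phi$ satisfies \eqref{eq:slice}.
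\end{proof}

\section{Exposed faces of $\COP((\bbL^3)^k)$}\label{sec:face}
Let $\calC\subseteq\bbR^d$ be a proper semialgebraic cone.
By Proposition~\ref{prop:slice}, we can write $\calC=\{w\mid A_w\in\COP(\bbK_0)\}$, where $\bbK_0\subseteq\bbR^n$ is a power of $\bbL^3$.
In this section, we convert this slice into an exposed face.

For a quadratic form $B$ on a space $\bbV$, we define the \emph{Horn form} of $B$ on $\bbV^5$ by
\begin{equation*}
H_B(z_1,\dots,z_5)\coloneqq\sum_{i=1}^5\bigl(B(z_i)-2B(z_i,z_{i+1})+2B(z_i,z_{i+2})\bigr),
\end{equation*}
with indices taken modulo $5$.
Expanding the right-hand side shows that, for each $i$,
\begin{multline}
H_B=B(z_{i+1}-z_{i+2}+z_{i+3}-z_{i+4}+z_i)\\
+4\bigl[B(z_{i-1},z_{i+1})+B(z_i,z_{i+2})-B(z_i,z_{i+1})\bigr].\label{eq:horn}
\end{multline}
In particular,
\begin{equation}
H_B=4B(z_1,z_4)\quad\text{if $z_5=0$ and $z_2-z_3=z_1-z_4$}.\label{eq:probe}
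\end{equation}
We will restrict the $z_i$ to five cones.
One set of zeros will force a copositive form to be a Horn form $H_B$.
Through \eqref{eq:probe}, we will then impose on $B$ both linear equations and the inequalities that define $\calC$.

\subsection{A linear family of quadratic forms}
Choose $\lambda\in\setint\calC^*$ so large that $\|w\|\le\frac1{32}$ and $\|A_w\|\le\frac1{32}$ on the compact base $\calC_1\coloneqq\{w\in\calC\mid\lambda^\top w=1\}$.
Choose a linear form $\ell$ of norm at most $\frac12$ that is positive on $\bbK_0\setminus\{0\}$.
Let
\begin{equation*}
\bbV\coloneqq\bbR\times\bbR^2\times\bbR^n\times\bbR^n\times\bbR^d\times\bbR^d,
\end{equation*}
write its elements as $z=(t,\xi,a,b,r,s)$, and denote the first coordinate of $z$ by $t(z)$.
For $w\in\bbR^d$, define
\begin{equation*}
B_w(z)\coloneqq(\lambda^\top w)\bigl(\|z\|^2-2\ell(a)\ell(b)\bigr)+2A_w(a,b)+2t\,w^\top r+2\xi_1w^\top s.
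\end{equation*}
The map $w\mapsto B_w$ is linear and injective, and
\begin{equation}
B_w(z)\ge\tfrac12\|z\|^2\quad(w\in\calC_1).\label{eq:pd}
\end{equation}
Put $Pz\coloneqq a+b$ and $\bbY\coloneqq\Ker P$.
The maps $\iota(x)\coloneqq(\ell(x),0,x,0,0,0)$ and $\iota'(x)\coloneqq(\ell(x),0,0,x,0,0)$ satisfy
\begin{equation}
B_w(\iota(x),\iota'(x'))=A_w(x,x'),\qquad P(\iota(x)-\iota'(x'))=x-x'.\label{eq:iota}
\end{equation}
Let $m$ be the dimension of the space of quadratic forms on $\bbV$.
Let $e\coloneqq(1,0,0,0,0,0)$, and fix distinct unit vectors $f_1,\dots,f_m$ of the form $(0,\xi,0,0,0,0)$ with $\xi_1\ne0$.
The next lemma describes the family $B_w$ by equations of the kind that \eqref{eq:probe} can impose.

\begin{lemma}\label{lem:pairs}
For every $\delta>0$, there are $p_j,q_j\in\bbV$ $(j=1,\dots,m)$ within distance $\delta$ of $e+f_j$ and $e-f_j$, respectively, such that $p_j-q_j\in\bbY$ and
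\begin{equation*}
\{B\mid B(p_j,q_j)=0\text{ for all }j\}=\{B_w\mid w\in\bbR^d\}.
\end{equation*}
\end{lemma}

\begin{proof}
Define $\beta\colon\bbV\to\bbR^d$ by $w^\top\beta(z)=B_w(z)$, and let $f=(0,\xi,0,0,0,0)$ be one of the $f_j$.
Then $\beta(e)=\beta(f)=\lambda$.
For $z=(0,0,0,0,r,s)\in\bbY$, the derivatives of $\beta$ satisfy
\begin{equation}
\beta'(e)z=2r,\qquad\beta'(f)z=2\xi_1s.\label{eq:dbeta}
\end{equation}

Suppose that a quadratic form $B$ satisfies $B(z)=B(y)$ for all $(z,y)\in\bbV\times\bbY$ near $(e,f)$ with $\beta(z)=\beta(y)$.
We claim that $B$ is one of the $B_w$.
By \eqref{eq:dbeta}, $\beta$ is a submersion at $e$ and $\beta|_{\bbY}$ is a submersion at $f$.
Hence there is a smooth function $\varphi$ near $\lambda$ such that $B=\varphi\circ\beta$ both near $e$ in $\bbV$ and near $f$ in $\bbY$.
After subtracting $B_w$ with $w=\nabla\varphi(\lambda)$, we may assume $\nabla\varphi(\lambda)=0$.
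Let $S$ be the Hessian form of $\varphi$ at $\lambda$.
Differentiating twice gives $2B(z)=S(\beta'(e)z)$ on $\bbV$ and $2B(z)=S(\beta'(f)z)$ on $\bbY$.
Taking $s=0$ in \eqref{eq:dbeta}, we obtain $S=0$ and so $B=0$, which proves the claim.

We now choose pairs $(z_j,y_j)\in\bbV\times\bbY$ within $\delta/2$ of $(e,f_j)$ with $\beta(z_j)=\beta(y_j)$, one after another.
The equations $B(z_j)=B(y_j)$ hold for every $B_w$.
As long as they have other solutions, the claim allows us to choose the next pair so that the dimension of the solution space drops.
After $m$ steps, only the $B_w$ remain.
Set $p_j\coloneqq z_j+y_j$ and $q_j\coloneqq z_j-y_j$, so that $B(p_j,q_j)=B(z_j)-B(y_j)$.
\end{proof}

\subsection{Copositivity of the Horn forms}
For small $\delta>0$, take $p_j,q_j$ from Lemma~\ref{lem:pairs}.
Take also a polyhedral cone $\bbT\subseteq\bbV$ such that $e\in\setint\bbT$ and $\|z-t(z)e\|\le\delta t(z)$ on $\bbT$.
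Define
\begin{equation}
\begin{gathered}
\bbK_1\coloneqq\iota(\bbK_0)+\bbT+\sum_j\bbR_+p_j,\qquad
\bbK_4\coloneqq\iota'(\bbK_0)+\bbT+\sum_j\bbR_+q_j,\\
\bbK_2\coloneqq\bbK_3\coloneqq\bbT\cap\bbY,\qquad\bbK_5\coloneqq\bbT.
\end{gathered}\label{eq:five}
\end{equation}
Note that $e\in\ri\bbK_i$ for all $i$, that $\bbK_1,\bbK_4,\bbK_5$ each span $\bbV$, and that $\bbK_2-\bbK_3=\bbY$.

\begin{lemma}\label{lem:estimates}
If $\delta$ is sufficiently small, then the following hold for all $w\in\calC_1$ and $z_i\in\bbK_i$, where $t_i\coloneqq t(z_i)\ge0$.
\begin{enumerate}[(i)]
\item $\frac67t_it_j\le B_w(z_i,z_j)\le\frac87t_it_j$ for $i\in\{2,3,5\}$ and all $j$.
\item $B_w(z_1,z_4)\ge-\frac1{32}\|P(z_1-z_4)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize the generators of the five cones by $t=1$.
They then lie within $O(\delta)$ of the compact set consisting of $e$, the $e\pm f_j$, and the $\iota(x),\iota'(x)$ with $x\in\bbK_0$ and $\ell(x)=1$.
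On this set $B_w(e,\cdot)=1$, so (i) follows by bilinearity.

For (ii), write $z_1=\iota(x)+g$ and $z_4=\iota'(x')+g'$ according to \eqref{eq:five}.
We have
\begin{equation*}
B_w(p_j,q_j)=0,\qquad B_w(e+f_i,e-f_j)=1-f_i^\top f_j>0\quad(i\ne j).
\end{equation*}
Together with the argument for (i), this gives $B_w(g,g')\ge0$ for small $\delta$.
Moreover, $B_w(\iota(x),\cdot)$ and $B_w(\iota'(x),\cdot)$ equal $\ell(x)$ at $e$ and at each $e\pm f_j$.
Put $\mu\coloneqq\min\{\|x\|,\|x'\|\}$.
By \eqref{eq:iota}, there is $c>0$ independent of the small number $\delta$ such that
\begin{equation}
B_w(z_1,z_4)\ge A_w(x,x')+c\mu\,(t(g)+t(g')).\label{eq:cross}
\end{equation}
Since $A_w$ is nonnegative at $x+x'$, $x$, and $x'$, we have the two bounds
\begin{equation*}
A_w(x,x')\ge-\tfrac1{128}\|x-x'\|^2,\qquad A_w(x,x')\ge-\tfrac1{32}\mu\|x-x'\|.
\end{equation*}
Let $\alpha\coloneqq\|P(z_1-z_4)\|$ and $\gamma\coloneqq\|Pg\|+\|Pg'\|$.
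Then $\|x-x'\|\le\alpha+\gamma$ and $\gamma=O(\delta)(t(g)+t(g'))$.
If $\gamma\le\alpha$, the first bound proves (ii).
If $\gamma>\alpha$, the second bound shows that the right-hand side of \eqref{eq:cross} is nonnegative for small $\delta$.
\end{proof}

From now on, we fix $\delta\le\frac12$ for which Lemma~\ref{lem:estimates} holds.

\begin{lemma}\label{lem:copositive}
For every $w\in\calC$, the form $H_{B_w}$ is nonnegative on $\bbK_1\times\cdots\times\bbK_5$.
\end{lemma}

\begin{proof}
We may assume $w\in\calC_1$.
Suppose that $H_{B_w}(z_1,\dots,z_5)<0$.
By \eqref{eq:pd}, the bracket in \eqref{eq:horn} is negative for every $i$.
For $i=1,2,3$, (i) of Lemma~\ref{lem:estimates} yields
\begin{equation*}
t_5t_2+t_1t_3<\tfrac43t_1t_2,\qquad t_1t_3+t_2t_4<\tfrac43t_2t_3,\qquad t_2t_4+t_3t_5<\tfrac43t_3t_4.
\end{equation*}
The middle inequality implies $t_2,t_3>0$ and that $t_1<\frac23t_2$ or $t_4<\frac23t_3$.
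The Horn form and the estimates of Lemma~\ref{lem:estimates} are invariant under the exchange $1\leftrightarrow4$, $2\leftrightarrow3$, so it suffices to treat $t_1<\frac23t_2$.
The first inequality then gives $t_5<\frac43t_1<t_2$, and hence
\begin{equation*}
B_w(z_5,z_2)-B_w(z_5,z_1)\ge t_5\bigl(\tfrac67t_2-\tfrac87t_1\bigr)\ge\tfrac2{21}t_5^2.
\end{equation*}
Let $y\coloneqq z_1-z_2+z_3-z_4+z_5$.
Since $P(z_1-z_4)=Py-Pz_5$, we have $\|P(z_1-z_4)\|^2\le4\|y\|^2+4\delta^2t_5^2$.
Now \eqref{eq:horn} with $i=5$, \eqref{eq:pd}, and (ii) of Lemma~\ref{lem:estimates} give
\begin{equation*}
H_{B_w}\ge\tfrac12\|y\|^2-\tfrac12(\|y\|^2+\delta^2t_5^2)+\tfrac8{21}t_5^2\ge0,
\end{equation*}
contrary to our assumption.
\end{proof}

\subsection{The face determined by the Horn forms}
Let $\bbM_1,\dots,\bbM_5$ be proper cones and let $\pi_i$ be linear maps with $\pi_i(\bbM_i)=\bbK_i$.
Put $\bbM\coloneqq\bbM_1\times\cdots\times\bbM_5$ and
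\begin{equation}
G_w(x_1,\dots,x_5)\coloneqq H_{B_w}(\pi_1x_1,\dots,\pi_5x_5).\label{eq:G}
\end{equation}
Let $Z$ be the set of points of $\bbM$ at which $G_w$ vanishes for all $w\in\bbR^d$.
By a \emph{triple}, we mean a set $I=\{i-1,i,i+1\}$ of indices modulo $5$.
For a triple $I$, we put $\sigma_I(x)\coloneqq\pi_{i-1}x_{i-1}-\pi_ix_i+\pi_{i+1}x_{i+1}$.
If $x$ is supported on $I$, then $G_w(x)=B_w(\sigma_I(x))$.

\begin{proposition}\label{prop:face}
The forms in $\COP(\bbM)$ that vanish on $Z$ are exactly the $G_w$ with $w\in\calC$.
\end{proposition}

\begin{proof}
One inclusion is Lemma~\ref{lem:copositive}.
For the other, let $Q\in\COP(\bbM)$ vanish on $Z$.

Since $e\in\ri\bbK_i=\pi_i(\setint\bbM_i)$, there are $\bar x_i\in\setint\bbM_i$ with $\pi_i\bar x_i=e$.
Fix a triple $I$ and work in the space of vectors supported on $I$.
The kernel of $\sigma_I$ contains the interior point $(\bar x_{i-1},2\bar x_i,\bar x_{i+1})$ of $\bbM_{i-1}\times\bbM_i\times\bbM_{i+1}$, and all nearby points of the kernel lie in $Z$.
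By (ii) of Lemma~\ref{lem:zeros}, $Q(x,\cdot)$ vanishes on this space for all $x\in\Ker\sigma_I$.
Every triple meets $\{1,4,5\}$, so $\sigma_I$ maps onto $\bbV$.
Therefore, $Q=B^I\circ\sigma_I$ on this space for a unique form $B^I$ on $\bbV$.

Restricting $Q$ to the first factor shows that $B^I$ is the same for all triples containing $1$, since $\pi_1$ is surjective.
The same holds for the triples containing $4$.
Every triple contains $1$ or $4$, and $\{4,5,1\}$ contains both, so all $B^I$ equal a single form $B$.
As any two indices lie in a common triple, we obtain $Q(x)=H_B(\pi_1x_1,\dots,\pi_5x_5)$.

Because $\bbK_2-\bbK_3=\bbY$, we can apply \eqref{eq:probe} to any $z_1\in\bbK_1$ and $z_4\in\bbK_4$ with $z_1-z_4\in\bbY$.
The choice $(z_1,z_4)=(p_j,q_j)$ gives a point of $Z$, so $B(p_j,q_j)=0$.
By Lemma~\ref{lem:pairs}, $B=B_w$ for some $w\in\bbR^d$.
By \eqref{eq:iota}, the choice $(z_1,z_4)=(\iota(x),\iota'(x))$ gives $A_w(x)\ge0$ for all $x\in\bbK_0$.
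Thus $w\in\calC$.
\end{proof}

We can now prove the first half of our answer.

\begin{theorem}\label{thm:face}
For every proper semialgebraic cone $\calC$, there is $k_0$ such that $\calC$ is linearly isomorphic to an exposed face of $\COP((\bbL^3)^k)$ for all $k\ge k_0$.
More generally, $k_0$ can be chosen so that the same holds for $\COP(\bbK)$ whenever $\bbK$ is a symmetric cone with $\ex(\bbK)\ge k_0$.
\end{theorem}

\begin{proof}
Each cone in \eqref{eq:five} is a sum of finitely many rays and at most one linear image of $\bbK_0$.
It is thus a linear image of every sufficiently high power of $\bbL^3$, so we can take $\bbM=(\bbL^3)^k$ for all large $k$.
The linear map $w\mapsto G_w$ is injective because $\pi_5$ is surjective.
By Proposition~\ref{prop:face} and (i) of Lemma~\ref{lem:zeros}, it maps $\calC$ onto an exposed face.
The second statement is proved in Appendix~\ref{apdx:EJA}.
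\end{proof}

\section{Slices of $\COP(\bbK)$ for bounded excess}\label{sec:bounded}
In this section, we fix $k\ge0$ and set
\begin{equation}
\kappa\coloneqq9k^2+4k,\qquad n_0\coloneqq6(\kappa+1),\qquad n\coloneqq(k+1)n_0.\label{eq:n}
\end{equation}
Let $\calP_n$ be the cone of polynomials of degree at most $12$ that are nonnegative on $\bbR^n$.
It is a proper semialgebraic cone.
Aiming at a contradiction, we assume throughout that $\bbK$ is a symmetric cone with $\ex(\bbK)\le k$ and that $f\mapsto A_f$ is a linear map such that
\begin{equation}
f\in\calP_n\iff A_f\in\COP(\bbK).\label{eq:assumption}
\end{equation}
Put $f_*(y)\coloneqq(1+\|y\|^2)^6$ and $A_*\coloneqq A_{f_*}$.
For $f$ in a bounded set, $|f|$ is at most a constant times $f_*$, so $|A_f|$ is at most the same constant times $A_*$ on $\bbK$.

The idea is that a Lagrangian with $k$ constraints has at most $k$ negative directions at a minimizer.
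We will find $k+1$ such directions, each coming from one copy of the following form.

\begin{lemma}\label{lem:g}
There is a nonnegative form $g$ of degree $12$ on $\bbR^{n_0}$ such that no restriction of $g$ to a subspace of codimension at most $\kappa$ is a sum of squares.
\end{lemma}

\begin{proof}
The Motzkin form $g_0(x,y,z)=x^4y^2+x^2y^4+z^6-3x^2y^2z^2$ is nonnegative and is not a sum of squares~\cite{Motzkin1967}.
Let $Q$ be a quadratic form of signature $(\kappa+1,\kappa+1)$ on $\bbR^{2\kappa+2}$, and put $g(y_1,y_2,y_3)\coloneqq g_0(Q(y_1),Q(y_2),Q(y_3))$.
A subspace of codimension at most $\kappa$ meets each of the three blocks in a subspace on which $Q$ is indefinite.
It therefore contains a $6$-dimensional subspace on which $g=g_0(a_1b_1,a_2b_2,a_3b_3)$ in suitable coordinates.
Setting $b_1=b_2=b_3=1$ shows that this is not a sum of squares.
\end{proof}

\subsection{Analytic families of approximate evaluations}
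For $p\in\bbR^n$, we would like to have $x\in\bbK$ with $A_f(x)=f(p)$ for all $f$.
Such a point need not exist, because linear images of $\CP(\bbK)$ need not be closed.
We therefore work with approximate solutions that depend on a parameter $\eps\downarrow0$ and may be unbounded.

Let $U\subseteq\bbR^m$ be nonempty, open, and connected.
We call a map $h(q,\eps)$ on $U\times(0,\eps_0)$ \emph{Laurent} if $\eps^Mh$ extends to a real analytic map on $U\times(-\eps_0,\eps_0)$ for some integer $M$.
We freely decrease $\eps_0$ and replace $U$ with a smaller open ball, not necessarily concentric.
In particular, analytic maps may be assumed bounded.
The symbols $O(\cdot)$ and $o(1)$ are uniform in $q$ as $\eps\downarrow0$.

We use Puiseux's theorem with parameters (see \cite{Pawlucki1984}) in the following form:
if $h$ is a semialgebraic map on $\bbR^m\times(0,1)$, then $h(q,\eps^\nu)$ is Laurent for some $U$, $\eps_0$, and positive integer $\nu$.\footnote{By cell decomposition, each coordinate of $h$ is continuous on some $U\times(0,\eps_0)$ and is a root of a squarefree polynomial with coefficients in $\bbR[q,\eps]$. Near a generic point $(q,0)$, the leading coefficient and the discriminant are powers of $\eps$ times units, which is the classical setting of the theorem.}

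A \emph{family of dimension $m$} is a pair consisting of an analytic map $p\colon U\times(-\eps_0,\eps_0)\to\bbR^n$ and a Laurent map $x\colon U\times(0,\eps_0)\to\bbK$, where $U\subseteq\bbR^m$, such that $p(\cdot,0)$ is an immersion and
\begin{equation}
A_f(x(q,\eps))=f(p(q,\eps))+o(1)\label{eq:family}
\end{equation}
for all $f$ of degree at most $12$.
By linearity, \eqref{eq:family} is uniform for $f$ in a bounded set.

\begin{lemma}\label{lem:family}
There is a family of dimension $n$.
\end{lemma}

\begin{proof}
Let $q\in\bbR^n$ and $h(y)\coloneqq\|y-q\|^2(1+\|y\|^2)^5$.
For $\eta>0$, we have $h-\eta f_*\notin\calP_n$, so there is $x\in\bbK$ with $0\le A_h(x)<\eta A_*(x)$.
Scale $x$ so that $A_*(x)=f_*(q)$.
For each $f$ and $\gamma>0$, there is $C$ such that
\begin{equation*}
\Bigl|f-\frac{f(q)}{f_*(q)}f_*\Bigr|\le\gamma f_*+Ch\quad\text{on }\bbR^n.
\end{equation*}
By \eqref{eq:assumption}, $|A_f(x)-f(q)|\le(\gamma+C\eta)f_*(q)$.
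Hence, for every $\eps>0$, there is $x\in\bbK$ with $|A_f(x)-f(q)|\le\eps$ for all monomials $f$ of degree at most $12$.
Choose $x$ semialgebraically in $(q,\eps)$, apply Puiseux's theorem, and set $p(q,\eps)\coloneqq q$.
\end{proof}

\begin{lemma}\label{lem:freeze}
Let $h_1,\dots,h_j$ be Laurent functions, where $U\subseteq\bbR^m$ and $j\le m$.
After shrinking, there is an analytic map $(q,\eps)\mapsto(u,v)\in\bbR^j\times\bbR^{m-j}$ that is a coordinate system on $U$ for each $\eps$, including $\eps=0$, and in which $h_1,\dots,h_j$ depend only on $(u,\eps)$.
\end{lemma}

\begin{proof}
By induction, take such coordinates for $h_1,\dots,h_{j-1}$, and expand $h_j=\sum_i\eps^ia_i(u,v)$ on a box.
If no $a_i$ depends on $v$, move any coordinate from $v$ to $u$.
Otherwise, let $a_l$ be the first coefficient that depends on $v$.
The function $\tilde h\coloneqq\eps^{-l}(h_j-\sum_{i<l}\eps^ia_i)$ is analytic, and its derivative with respect to some coordinate of $v$ is nonzero at some point with $\eps=0$.
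Near this point, replace that coordinate with $\tilde h$ and move it to $u$.
\end{proof}

Restricting a family to a level set of $u$ gives a family of dimension $m-j$ on which $h_1,\dots,h_j$ depend only on $\eps$.
We call this \emph{freezing} these functions.
From now on, we suppress $\eps$ from the notation.
For a family, we write $X\coloneqq\{x(q,\eps)\mid q\in U\}$ and
\begin{equation*}
[X]\coloneqq\Bigl\{\sum_jc_jx_j\Bigm| x_j\in X,\ \sum_j|c_j|\le1\Bigr\},
\end{equation*}
where the sums are finite.
Freezing and shrinking replace $X$ with a subset.

\subsection{Elimination of the second-order constraints}
We first reduce membership in $\bbK$ to $k$ quadratic equations.
The cost of this reduction is independent of the dimension of $\bbK$.

\begin{lemma}\label{lem:J}
There are a family of dimension $n-7k^2-2k$ and a quadratic map $J=(J_1,\dots,J_k)$, with coefficients that are Laurent functions of $\eps$, such that $J$ vanishes on $X$ and every zero of $J$ in $X+\frac13[X]$ lies in $\bbK$.
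\end{lemma}

\begin{proof}
Start from Lemma~\ref{lem:family} and consider the irreducible factors of $\bbK$.
The coordinate of $x$ in a factor $\bbR_+$ is either identically zero or, after shrinking, a power of $\eps$ times a positive analytic function.
After further shrinking, its values on $X$ differ by a factor of at most $2$.
It is then nonnegative on $X+\frac13[X]$.

The factors of rank at least $3$ have at most $7k^2$ coordinates in total, and we freeze all of them.
The component of a point of $X+\frac13[X]$ in these factors is then a positive multiple of the common component of the points of $X$.

There are at most $k$ second-order factors.
For the $i$th one, with component $(\xi_1,\bar\xi)$, freeze $\xi_1$ and $\|\bar\xi\|^2$ at values $\theta$ and $\rho\le\theta^2$, and put $J_i\coloneqq\rho\xi_1^2-\theta^2\|\bar\xi\|^2$.
If $\theta=0$, this component vanishes on $\setspan X$.
Otherwise, $\xi_1>0$ on $X+\frac13[X]$, and there $J_i=0$ implies $\|\bar\xi\|\le\xi_1$.
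Set any remaining $J_i$ to zero, and freeze further functions if necessary to reach the stated dimension.
\end{proof}

The equations $J=0$ may degenerate as $\eps\downarrow0$, so the implicit function theorem gives no uniform information.
Instead, we solve them one at a time by the classical projection of a quadric from one of its points.
We take the centers of projection in $X$, which keeps $A_*$ bounded.

\begin{lemma}\label{lem:Psi}
After freezing $k(k+1)$ more functions, there are a constant $\delta>0$ and polynomial maps $\alpha\colon\bbR^k\to\bbR$ and $\beta\colon\bbR^k\to\setspan\bbK$ with the following properties.
Their coefficients are Laurent functions of $\eps$, $\alpha(0)=1$, $\beta(0)=0$, and the point
\begin{equation}
\Psi(x)=\alpha(J(x))\,x+\beta(J(x))\label{eq:Psi}
\end{equation}
satisfies $\Psi(x)\in\bbK$ and $A_*(\Psi(x))=O(1)$ uniformly for $x\in(X+\delta[X])\cap\aff X$.
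\end{lemma}

\begin{proof}
Let $X_0$ be the set given by Lemma~\ref{lem:J}, and let $A_0\coloneqq A_*$.
For $l=1,\dots,k$, we construct a subfamily $X_l\subseteq X_{l-1}$, a form $A_l$, and a map $R_l$.
Along the way, we make invertible linear changes of $J_1,\dots,J_k$ with Laurent coefficients, which do not affect the statement.

Suppose first that the Laurent function $J_l(x(q),x(q'))$ of $(q,q')$ is not identically zero on the family $X_{l-1}$.
Multiply $J_l$ by a power of $\eps$ so that this function is analytic and does not vanish identically at $\eps=0$.
In particular,
\begin{equation}
J_l(x,x')=O(1)\quad(x,x'\in X_{l-1}).\label{eq:Jbounded}
\end{equation}
Choose a point $(q,q')$ where its value at $\eps=0$ is nonzero, put $b_l\coloneqq x(q')$, and pass to a neighborhood of $q$.
Freeze the $k+1$ functions $J_1(x,b_l),\dots,J_k(x,b_l)$, and $A_{l-1}(x,b_l)$, and call the result $X_l$.
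Dividing $J_l$ by an analytic function of $\eps$ that is nonzero at $0$, we arrange that the linear form $\tau_l\coloneqq2J_l(\cdot,b_l)$ equals $1$ on $X_l$.
Subtract multiples of $J_l$ from the $J_i$ with $i>l$ so that $J_i(\cdot,b_l)=0$ on $X_l$.
In the same way, subtract a multiple of $J_l$ from $A_{l-1}$ to obtain $A_l$ with $A_l(\cdot,b_l)=0$ on $X_l$.
In the remaining case, $J_l$ vanishes on $\setspan X_{l-1}$.
Then we let $\tau_l$ be the constant $1$, put $b_l\coloneqq0$ and $A_l\coloneqq A_{l-1}$, and freeze any $k+1$ functions.

In both cases, define $R_l(x)\coloneqq\tau_l(x)x-J_l(x)b_l$.
This map sends $\setspan X_l$ into $\setspan X_{l-1}$.
Since $J(b_l)=0$, expansion shows that for $x\in\setspan X_l$,
\begin{gather}
J_l(R_l(x))=0,\qquad J_i(R_l(x))=\tau_l(x)^2J_i(x)\quad(i>l),\label{eq:RJ}\\
A_{l-1}(R_l(x))=A_l(R_l(x))=\tau_l(x)^2A_l(x)+J_l(x)^2A_*(b_l).\label{eq:RA}
\end{gather}
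Later steps only recombine $J_{l+1},\dots,J_k$, so they preserve \eqref{eq:RJ}.
If $x\in X_l+\delta[X_l]$ with $\delta\le1$, then $|\tau_l(x)-1|\le\delta$, and $J_l(x)=O(\delta)$ by \eqref{eq:Jbounded}.
Hence $R_l(x)\in X_{l-1}+O(\delta)[X_{l-1}]$.

Let $X\coloneqq X_k$ and $\Psi\coloneqq R_1\circ\cdots\circ R_k$.
If $\delta$ is a small constant and $x\in X+\delta[X]$, then $\Psi(x)$ lies in $X_0+\frac13[X_0]$.
It is a zero of $J$ by \eqref{eq:RJ}, so it lies in $\bbK$.
Since $A_*(b_l)=O(1)$ by \eqref{eq:family}, repeated use of \eqref{eq:RA} gives
\begin{equation}
0\le A_*(\Psi(x))=\omega(x)A_k(x)+O(1),\qquad\tfrac12\le\omega(x)\le2.\label{eq:omega}
\end{equation}
Thus $A_k(x\pm\delta x')$ is uniformly bounded below for $x,x'\in X$.
On $X$, we have $A_k=A_*=O(1)$, so it follows that $A_k(x,x')=O(1)$ for $x,x'\in X$.
Hence $A_k=O(1)$ on $X+\delta[X]$, and \eqref{eq:omega} yields $A_*(\Psi(x))=O(1)$.

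It remains to verify \eqref{eq:Psi} for $x\in\aff X$.
On $\aff X$, all the quantities $\tau_l(x)$ and $J_l(x,b_j)$ are constant.
Suppose that $x'$ is a linear combination of $x,b_1,\dots,b_k$ whose coefficients are polynomials in $J(x)$ with constant terms $1,0,\dots,0$.
Then $\tau_l(x')$ and $J_l(x')$ are polynomials in $J(x)$ with constant terms $1$ and $0$, so $R_l(x')$ is again such a combination.
Applying this for $l=k,\dots,1$ proves \eqref{eq:Psi}.
\end{proof}

For $x\in X$, let $\mu(f,x)\in\bbR^k$ be the gradient at $y=0$ of $y\mapsto A_f(\alpha(y)x+\beta(y))$, and define the Lagrangian
\begin{equation*}
L_{f,x}\coloneqq A_f+\mu(f,x)^\top J.
\end{equation*}
Note that $L_{f,x}$ is linear in $f$ and agrees with $A_f$ on $X$.
It satisfies approximate optimality conditions of first and second order.

\begin{lemma}\label{lem:KKT}
Let $x=x(q,\eps)$, and let $f$ range over a bounded subset of $\calP_n$ subject to $f(p(q,\eps))=0$.
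Then the following hold uniformly.
\begin{enumerate}[(i)]
\item $L_{f,x}(x,x')=o(1)$ for $x'\in X$.
\item Let $d=\sum_jc_j(x_j-x)$ with $x_j\in X$ and $\sum_j|c_j|=O(1)$.
If $J(x,d)=0$, then $L_{f,x}(d)\ge-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $d=\sum_jc_j(x_j-x)$ with $\sum_j|c_j|=O(1)$, consider $\gamma(t)\coloneqq A_f(\Psi(x+td))$.
This is a polynomial of bounded degree.
By Lemma~\ref{lem:Psi}, it is nonnegative and uniformly bounded on a fixed interval around $0$, so its coefficients are bounded.
By \eqref{eq:family}, $\gamma(0)=A_f(x)=o(1)$.
Every limit of these polynomials as $\eps\downarrow0$ thus has a local minimum at $0$.
By compactness, $\gamma'(0)=o(1)$ and $\gamma''(0)\ge-o(1)$.

Substituting $J(x+td)=2tJ(x,d)+t^2J(d)$ into \eqref{eq:Psi}, we find $\gamma'(0)=2L_{f,x}(x,d)$.
With $d=x'-x$ and $L_{f,x}(x)=o(1)$, this gives (i).
If $J(x,d)=0$, the same substitution gives $\gamma''(0)=2L_{f,x}(d)$, which proves (ii).
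\end{proof}

\subsection{Counting negative directions}
We now use the linearity of $L_{f,x}$ in $f$ to add up $k+1$ Lagrangians whose negative directions do not interact.

\begin{theorem}\label{thm:bounded}
Let $k\ge0$ and let $n$ be as in \eqref{eq:n}.
Then $\calP_n$ is not a slice of $\COP(\bbK)$ for any symmetric cone $\bbK$ with $\ex(\bbK)\le k$.
In particular, it is not linearly isomorphic to a face of $\COP(\bbK)$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:assumption}, and take the family of Lemma~\ref{lem:Psi}.
Split each $y\in\bbR^n$ into blocks $y^0,\dots,y^k\in\bbR^{n_0}$.
With $g$ from Lemma~\ref{lem:g}, define
\begin{equation*}
f_{a,p}(y)\coloneqq g(y^a-p^a)\qquad(a=0,\dots,k,\ p\in\bbR^n).
\end{equation*}
These polynomials belong to $\calP_n$ and vanish at $p$.
Freeze the $k(k+1)$ coordinates of the Laurent maps $\mu(f_{a,p(q,\eps)},x(q,\eps))$.
The resulting family has dimension $n-\kappa$.

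For each $a$ in turn, apply Lemma~\ref{lem:freeze} to the $kn_0$ coordinates of the blocks of $p$ other than $p^a$.
This time we only shrink $U$ and do not pass to a level set.
Then fix $q_0\in U$, and put $x_0\coloneqq x(q_0,\eps)$ and $p_0\coloneqq p(q_0,\eps)$.
The level sets through $q_0$ give subfamilies $(p_a(v,\eps),x_a(v,\eps))$, where $v$ is near $0\in\bbR^{n_0-\kappa}$.
They pass through $(p_0,x_0)$ at $v=0$, and only the $a$th block of $p_a$ depends on $v$.
Let $X_a$ denote the set of points $x_a(v,\eps)$, and put $L_a\coloneqq L_{f_{a,p_0},x_0}$.

Let $a'\ne a$.
At each point $(p,x)$ of the $a'$th subfamily, we have $f_{a,p}=f_{a,p_0}$.
Since the multipliers are frozen, $L_{f_{a,p},x}=L_a$.
By (i) of Lemma~\ref{lem:KKT},
\begin{equation}
L_a(x,x')=o(1)\qquad\text{for }x\in\{x_0\}\cup\bigcup_{a'\ne a}X_{a'}\text{ and }x'\in X.\label{eq:kernel}
\end{equation}

Next, we find a negative direction for $L_a$ in $\setspan X_a$.
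Consider the Laurent function $\Gamma(v,v',\eps)\coloneqq L_a(x_a(v,\eps),x_a(v',\eps))$.
Let $T$ be the derivative at $v=0$ of the $a$th block of $p_a(\cdot,0)$.
It is injective, so its range has codimension $\kappa$ in $\bbR^{n_0}$.
By \eqref{eq:family},
\begin{equation}
\lim_{\eps\downarrow0}\Gamma(v,v,\eps)=g(Tv)+O(\|v\|^{13}).\label{eq:diagonal}
\end{equation}
By Lemma~\ref{lem:g}, $g\circ T$ is not a sum of squares, and in particular is nonzero.
Hence the leading term of $\Gamma$ in $\eps$ is $\eps^{-M}\Gamma_0(v,v')$ with $M\ge0$ and $\Gamma_0\ne0$.

We claim that the symmetric kernel $\Gamma_0$ is not positive semidefinite.
If $M>0$, this holds because $\Gamma_0$ vanishes on the diagonal by \eqref{eq:diagonal}.
Suppose that $M=0$ and that $\Gamma_0$ is positive semidefinite.
All matrices $(\Gamma_0(v_i,v_j))_{i,j}$ have rank at most $\dim\bbK$, being limits of such matrices.
Choose an invertible one $S$ of maximal order, and put $\phi(v)\coloneqq(\Gamma_0(v,v_i))_i$.
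By maximality, $\Gamma_0(v,v)=\phi(v)^\top S^{-1}\phi(v)$, which is a sum of squares of analytic functions.
Its lowest-order Taylor term at $v=0$ is then a sum of squares.
By \eqref{eq:diagonal}, this term is $g\circ T$, which is impossible.
This proves the claim.

We can therefore choose finitely many $v_j$ and $c_j$, independent of $\eps$, such that $\sum_{i,j}c_ic_j\Gamma_0(v_i,v_j)<0$.
Put $d_a\coloneqq\sum_jc_j(x_a(v_j,\eps)-x_0)$.
By \eqref{eq:kernel}, the terms involving $x_0$ contribute $o(1)$ to $L_a(d_a)$.
After scaling the $c_j$, we thus have $L_a(d_a)\le-1$ for small $\eps$.
Also by \eqref{eq:kernel}, $L_a(d_{a'},d_{a''})=o(1)$ unless $a'=a''=a$.

Finally, let $f\coloneqq\sum_af_{a,p_0}$, so that $L_{f,x_0}=\sum_aL_a$.
For each $\eps$, there is a unit vector $(t_0,\dots,t_k)$ such that $d\coloneqq\sum_at_ad_a$ satisfies the $k$ linear equations $J(x_0,d)=0$.
Then
\begin{equation*}
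L_{f,x_0}(d)=\sum_at_a^2L_a(d_a)+o(1)\le-1+o(1),
\end{equation*}
which contradicts (ii) of Lemma~\ref{lem:KKT}.
\end{proof}

\section{Universality for general copositive and completely positive cones}\label{sec:general}
Theorems~\ref{thm:face} and~\ref{thm:bounded} together give the following classification.

\begin{theorem}\label{thm:main}
For a class $\calK$ of symmetric cones, the following are equivalent.
\begin{enumerate}[(i)]
\item The excess is unbounded on $\calK$.
\item Every proper semialgebraic cone is linearly isomorphic to an exposed face of $\COP(\bbK)$ for some $\bbK\in\calK$.
\item Every proper semialgebraic cone is a slice of $\COP(\bbK)$ for some $\bbK\in\calK$.
\item For every proper semialgebraic cone $\calC$, some product $\calC\times\bbR^m$ is linearly isomorphic to a tangent cone of $\CP(\bbK)$ for some $\bbK\in\calK$.
\item Every proper semialgebraic cone is the closure of a linear image of $\CP(\bbK)$ for some $\bbK\in\calK$.
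\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:face} shows that (i) implies (ii).
Faces are slices, so (ii) implies (iii), and Theorem~\ref{thm:bounded} shows that (iii) implies (i).
Duality permutes the proper semialgebraic cones, so (iii) is equivalent to (v).
The tangent cone of $\CP(\bbK)$ at a point $Y$ is the dual of the exposed face $\COP(\bbK)\cap\{Y\}^\perp$, so (ii) is equivalent to (iv).
\end{proof}

\begin{example}
The positive semidefinite cones have unbounded excess.
Up to linear isomorphism, the faces of the cones $\COP(\bbS_+^r)$ $(r\ge1)$ are therefore exactly the pointed closed convex semialgebraic cones.
They include the $p$-norm cones with rational $p\ge1$, the cones of nonnegative polynomials of bounded degree, and $\CP(\bbK)$ for every symmetric cone $\bbK$.
The exponential cone never occurs, because it is not semialgebraic.
\end{example}

\begin{example}
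For fixed $k$, the cones $(\bbL^m)^k\times\bbR_+^m$ $(m\ge3)$ have unbounded rank and unbounded dimension, but they do not satisfy the conditions of Theorem~\ref{thm:main}.
Since the cone $\calP_n$ of Theorem~\ref{thm:bounded} does occur for a larger $k$, the collection of possible faces grows strictly for infinitely many values of the excess.
\end{example}

In (iv) of Theorem~\ref{thm:main}, tangent cones cannot be replaced with faces.
Indeed, every extreme ray of $\CP(\bbK)$ is exposed~\cite[Section~2.3]{NL2025}, so no face of $\CP(\bbK)$ has a non-exposed extreme ray.

We have not tried to optimize the bounds in Theorems~\ref{thm:face} and~\ref{thm:bounded}.
In particular, we do not know whether every single increase of the excess produces new faces.

\appendix
\section{Exposed faces of copositive cones over symmetric cones}\label{apdx:EJA}
Here we prove the second statement of Theorem~\ref{thm:face}.
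Let $\bbK$ be the cone of squares of a Euclidean Jordan algebra $\bbE$.
We use the following standard facts from \cite[Chapters~III and~IV]{FK1994}.
Orthogonal idempotents $c_1,\dots,c_s$ that sum to the unit element give an orthogonal Peirce decomposition $\bbE=\bigoplus_{i\le j}\bbE_{ij}$.
For $I\subseteq\{1,\dots,s\}$, the space $\bbE_I\coloneqq\bigoplus_{i,j\in I,\,i\le j}\bbE_{ij}$ is a subalgebra, and the orthogonal projection onto it maps $\bbK$ onto its cone of squares $\bbK\cap\bbE_I$.
A sum of relative interior points of the cones $\bbK\cap\bbE_{ii}$ $(i\in I)$ lies in $\ri(\bbK\cap\bbE_I)$.
An element of $\bbK$ that is orthogonal to a point of $\ri(\bbK\cap\bbE_I)$ lies in $\bbE_{I^c}$, where $I^c$ is the complement of $I$.

\begin{lemma}\label{lem:blocks}
If $\ex(\bbK)\ge10k$, then there is a Peirce decomposition with $s=5$ such that each cone $\bbM_i\coloneqq\bbK\cap\bbE_{ii}$ has $(\bbL^3)^k$ as a linear image.
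\end{lemma}

\begin{proof}
A Jordan frame of a simple factor of rank $r$ contains $\lfloor r/2\rfloor\ge(r-1)/2$ disjoint pairs.
So a Jordan frame of $\bbE$ contains $5k$ disjoint pairs, each within a simple factor.
Divide the frame into five groups, each containing $k$ of these pairs, and let $c_i$ be the sum of the $i$th group.
Each pair determines a simple subalgebra of rank $2$, whose cone is isomorphic to some $\bbL^m$ with $m\ge3$ and hence projects onto $\bbL^3$.
The projections onto the subalgebras of the $k$ pairs in the $i$th group together map $\bbM_i$ onto the product of their cones.
\end{proof}

Take $k$ so large that the five cones in \eqref{eq:five} are linear images of $(\bbL^3)^k$, and assume $\ex(\bbK)\ge10k$.
Then we can use the cones $\bbM_i$ of Lemma~\ref{lem:blocks} in Proposition~\ref{prop:face}.
We extend $G_w$ and $\sigma_I$ to $\bbE$ by composing them with the projection onto $\bigoplus_i\bbE_{ii}$, which maps $\bbK$ onto $\bbM\subseteq\bbK$.
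Let $\hat Z$ be the set of common zeros in $\bbK$ of all the $G_w$.

\begin{lemma}\label{lem:offdiag}
If $Q\in\COP(\bbK)$ vanishes on $\hat Z$, then $Q(y,\cdot)=0$ for all $y\in\bbE_{ij}$ with $i\ne j$.
\end{lemma}

\begin{proof}
For a triple $I$, let $N_I\coloneqq\bbE_I\cap\Ker\sigma_I$.
As in the proof of Proposition~\ref{prop:face}, the set $N_I\cap\ri(\bbK\cap\bbE_I)$ is a nonempty open subset of $N_I$, and it is contained in $\hat Z$.
For $x$ in this set, (ii) of Lemma~\ref{lem:zeros} and self-duality show that $Q(x,\cdot)$ is represented by an element of $\bbK$ orthogonal to $x$.
This element lies in $\bbE_{I^c}$.
By linearity,
\begin{equation}
Q(N_I,\bbE_{uv})=0\quad\text{whenever }\{u,v\}\cap I\ne\emptyset.\label{eq:NI}
\end{equation}
Let $y\in\bbE_{ij}$ with $i\ne j$, and note that $y\in N_I$ for every triple $I\supseteq\{i,j\}$.

First, let $u\ne v$.
If some triple containing $\{i,j\}$ meets $\{u,v\}$, then \eqref{eq:NI} gives $Q(y,\bbE_{uv})=0$.
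Otherwise, $u$ and $v$ are adjacent modulo $5$.
The two triples containing them cover four indices, so one of these triples meets $\{i,j\}$.
Then \eqref{eq:NI} applies with the roles of the two pairs exchanged.

It remains to show that every index $u$ is \emph{good}, meaning that $Q(y,\bbE_{uu})=0$.
By \eqref{eq:NI}, the indices of a triple containing $\{i,j\}$ are good.
Suppose that a triple $I$ meets $\{i,j\}$ and contains a good index $u\in\{1,4,5\}$.
Since $\pi_u$ is surjective, we have $\bbE_I=N_I+\bbE_{uu}$, and $Q(y,N_I)=0$ by \eqref{eq:NI}.
Hence all indices of $I$ are good.
In the list
\begin{equation*}
\{1,2,3\},\ \{5,1,2\},\ \{4,5,1\},\ \{3,4,5\},\ \{2,3,4\},
\end{equation*}
any two triples that are at most two places apart share an index in $\{1,4,5\}$.
At most one triple misses $\{i,j\}$.
So goodness spreads to all the other triples, and these cover the five indices.
\end{proof}

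By Lemma~\ref{lem:offdiag}, a form $Q\in\COP(\bbK)$ that vanishes on $\hat Z$ factors through the projection onto $\bigoplus_i\bbE_{ii}$.
Its restriction to this subspace is copositive over $\bbM$ and vanishes on $Z\subseteq\hat Z$.
By Proposition~\ref{prop:face}, $Q=G_w$ for some $w\in\calC$.
Conversely, each $G_w$ with $w\in\calC$ belongs to $\COP(\bbK)$ and vanishes on $\hat Z$.
By (i) of Lemma~\ref{lem:zeros}, $\{G_w\mid w\in\calC\}$ is an exposed face of $\COP(\bbK)$.
This completes the proof of Theorem~\ref{thm:face}, with $k_0=10k$.

\begin{thebibliography}{99}
\bibitem{BCR1998}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}.
Springer, 1998.

\bibitem{BKT2022}
M.~Bodirsky, M.~Kummer, and A.~Thom.
Spectrahedral shadows and completely positive maps on real closed fields.
arXiv:2206.06312, 2022.

\bibitem{BD2012}
S.~Burer and H.~Dong.
Representing quadratically constrained quadratic programs as generalized copositive programs.
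\emph{Oper. Res. Lett.}, 40:203--206, 2012.

\bibitem{Dickinson2011}
P.~J.~C. Dickinson.
Geometry of the copositive and completely positive cones.
\emph{J. Math. Anal. Appl.}, 380:377--395, 2011.

\bibitem{DH2016}
P.~J.~C. Dickinson and R.~Hildebrand.
Considering copositivity locally.
\emph{J. Math. Anal. Appl.}, 437:1184--1195, 2016.

\bibitem{vdD1998}
L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{FK1994}
J.~Faraut and A.~Kor\'anyi.
\emph{Analysis on Symmetric Cones}.
Clarendon Press, 1994.

\bibitem{HN1963}
M.~Hall, Jr. and M.~Newman.
Copositive and completely positive quadratic forms.
\emph{Proc. Cambridge Philos. Soc.}, 59:329--339, 1963.

\bibitem{Mnev1988}
N.~E. Mn\"ev.
The universality theorems on the classification problem of configuration varieties and convex polytopes varieties.
In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, pages 527--543. Springer, 1988.

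\bibitem{Motzkin1967}
T.~S. Motzkin.
The arithmetic-geometric inequality.
In \emph{Inequalities}, pages 205--224. Academic Press, 1967.

\bibitem{Nishijima2026a}
M.~Nishijima.
Copositive and completely positive cones over symmetric cones of rank at least 5.
arXiv:2602.23725, 2026.

\bibitem{Nishijima2026b}
M.~Nishijima.
Classification of facial exposedness of completely positive cones over symmetric cones.
arXiv:2608.27062, 2026.

\bibitem{NL2024}
M.~Nishijima and B.~F. Louren\c{c}o.
Non-facial exposedness of copositive cones over symmetric cones.
arXiv:2402.12964, 2024.

\bibitem{NL2025}
M.~Nishijima and B.~F. Louren\c{c}o.
Facial structure of copositive and completely positive cones over a second-order cone.
arXiv:2502.04006, 2025.

\bibitem{Pawlucki1984}
W.~Paw{\l}ucki.
Le th\'eor\`eme de Puiseux pour une application sous-analytique.
\emph{Bull. Polish Acad. Sci. Math.}, 32:555--560, 1984.

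\bibitem{Scheiderer2018}
C.~Scheiderer.
Spectrahedral shadows.
\emph{SIAM J. Appl. Algebra Geom.}, 2:26--44, 2018.

\bibitem{SZ2003}
J.~F. Sturm and S.~Zhang.
On cones of nonnegative quadratic functions.
\emph{Math. Oper. Res.}, 28:246--267, 2003.
\end{thebibliography}

\end{document}
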